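# Sharp Limits on Stabilizing Temporal Difference Learning via Implicit Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning can greatly magnify its initial error when its first step sizes are too large. Implicit TD($\lambda$) was designed to prevent this, and Kim, Toulis and Laber proved finite-time bounds for a projected version that allow large initial step sizes. We determine how much protection the implicit update gives. Let the step size be $\alpha_1/n^s$ with $s\in(1/2,1]$, let the features have norm at most one, and put $H=1/(1-\gamma\lambda)$. For $\gamma\ge1/2$ and large $\alpha_1$, the worst-case error amplification of standard TD($\lambda$) is $\exp\Theta(\alpha_1^{1/s}H^{1/s})$. For implicit TD($\lambda$) it is $\exp\Theta(\alpha_1^{1/s}H^{2/s-2})$ when $s<1$, and $H^{\alpha_1/4}e^{O(\alpha_1)}$ when $s=1$. Implicit updates therefore improve the dependence on the trace horizon but remain exponentially sensitive to the initial step size. They also have an instability of their own. On a two-state chain with one feature and large $H$, implicit TD($\lambda$) diverges at every constant step size above order $H^{-2}$, while standard TD($\lambda$) converges up to $H^{-1}$. Finally, we remove the projection from the finite-time guarantee and show that the exponential factor this introduces is necessary.

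## 1 Introduction

Temporal difference learning (Sutton, 1988) estimates a value function from a single trajectory at a cost per step linear in the number of features. Tsitsiklis and Van Roy (1997) proved that it converges on-policy under linear function approximation. Finite-time bounds for Markovian data were obtained by Bhandari et al. (2018) with a projection and by Srikant and Ying (2019) without one. Recent work treats unprojected TD(0) with small or mixing-dependent step sizes (Lee and Orabona, 2025, 2026) and regularized TD(0) with an exponential schedule (Li et al., 2026).

These analyses control the iterates by projecting them or by making the step size small. With a decreasing schedule and a large initial value, TD learning first passes through a phase in which its error may grow by many orders of magnitude. Adaptive rules such as that of Dabney and Barto (2012) aim to suppress this phase.

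Implicit updates, which are well understood for stochastic gradient descent (Toulis and Airoldi, 2017), are another remedy. Tamar et al. (2014) introduced implicit TD($\lambda$) and argued for its stability by comparing the norms of single update matrices. Kim, Toulis and Laber (2025) proved almost sure convergence. For the projected algorithm with $s\in(1/2,1)$, they also proved mean squared error (MSE) bounds that hold at all times, for any initial step size and any projection radius large enough to contain the solution. Kim and Laber (2026) carried the approach over to Q-learning and SARSA. The constants in the MSE bounds depend on the radius, so the bounds do not separate the effect of the implicit update from that of the projection.

### 1.1 Contributions

We measure the effect of the implicit update itself, with matching upper and lower bounds. Our results are:

- the order of the worst-case log-amplification of both algorithms, jointly in $\alpha_1$ and $H$ (Theorem 3.1 and Table 1);
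- the exact exponent $\alpha_1/4$ for implicit TD($\lambda$) with step size $\alpha_1/n$ (Theorem 3.2);
- a condition on feature covariances, in any dimension, under which implicit TD($\lambda$) diverges at every constant step size above order $H^{-2}$ (Theorem 3.5);
- a fixed environment in which projected implicit TD($\lambda$) has error of the order of the radius at times when projected standard TD($\lambda$) has exponentially small error (Theorem 3.7);
- an all-time MSE bound that allows an infinite radius (Theorem 3.9).

| Setting | Standard TD($\lambda$) | Implicit TD($\lambda$) |
|---|---|---|
| $\lambda=0$ | $\exp\Theta(\alpha_1^{1/s})$ | $\exp\Theta(\alpha_1^{1/s})$ |
| $1/2<s<1$ | $\exp\Theta(\alpha_1^{1/s}H^{1/s})$ | $\exp\Theta(\alpha_1^{1/s}H^{2/s-2})$ |
| $s=1$ | $\exp\Theta(\alpha_1H)$ | $H^{\alpha_1/4}e^{O(\alpha_1)}$ |

*Table 1: Worst-case error amplification for $\gamma\ge1/2$ and large $\alpha_1$.*

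The upper bounds on amplification hold for every sequence of features. This viewpoint is due to Schapire and Warmuth (1996), who proved worst-case loss bounds for a different modification of TD($\lambda$). Our energy identity (Lemma A.1) is a pathwise counterpart of the Dirichlet form identities of Ollivier (2018) and Liu and Olshevsky (2021). That reweighting TD updates can cause divergence goes back to Tsitsiklis and Van Roy (1997). Here the data are on-policy, and the weights come from the algorithm's own trace.

Section 2 defines the algorithms and their amplification. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Standard and implicit TD($\lambda$)

An environment consists of a Markov chain $(x_n)_{n\ge1}$ with transition matrix $P$, rewards $r_n=r(x_n)$ and features $\phi_n=\phi(x_n)\in\mathbb R^d$. Every environment is required to satisfy the following.

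**Assumption 2.1.** The chain is finite, irreducible and aperiodic, with stationary law $\pi$. Moreover $|r|\le r_{\max}$, $\|\phi\|\le1$, and $\mathbb E_\pi\phi\phi^\top$ has smallest eigenvalue $\lambda_{\min}>0$.

Features bounded by $\phi_{\max}$ are covered by rescaling, which replaces $\alpha_1$ below by $\alpha_1\phi_{\max}^2$. For $\gamma\in(0,1)$ and $\lambda\in[0,1]$, write
$$\ell=\gamma\lambda,\qquad H=\frac1{1-\ell},\qquad \beta=(1-\gamma)H\in(0,1].$$
The trace is $e_n=\ell e_{n-1}+\phi_n$, with $e_0=0$. Unless a constant step size is specified, $\alpha_n=\alpha_1/n^s$ with $s\in(1/2,1]$. Both algorithms have the form
$$w_{n+1}=\Pi_R\big\{w_n+\tilde\alpha_n(r_n+\gamma\phi_{n+1}^\top w_n-\phi_n^\top w_n)e_n\big\}.$$
Here $\Pi_R$ projects onto the centered ball of radius $R\in(0,\infty]$, and $\|w_1\|\le R$. The case $R=\infty$ is the unprojected algorithm. Standard and implicit TD($\lambda$) use, respectively,
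$$\tilde\alpha_n=\alpha_n\qquad\text{and}\qquad\tilde\alpha_n=\frac{\alpha_n}{1+\alpha_n\|e_n\|^2}.$$
The latter is Algorithm 1 of Kim et al. (2025). We denote the TD fixed point by $w_\star$.

### 2.2 Error amplification

Define the gain and the update matrix by
$$g_n=\tilde\alpha_ne_n,\qquad M_n=I+g_n(\gamma\phi_{n+1}-\phi_n)^\top .$$
Without projection, a perturbation of $w_k$ reaches time $n+1$ multiplied by $M_n\cdots M_k$. With zero rewards, $w_\star=0$ and the error itself evolves in this way.

**Definition 2.2 (Amplification).** The amplification $\mathcal A$ is the supremum of $\|M_n\cdots M_k\|$ over all $k\le n$, all dimensions and all feature sequences in the unit ball. We write $\mathcal A^{\rm st}$ and $\mathcal A^{\rm im}$ for the two algorithms.

Any finite feature sequence occurs with probability one, from a suitable initial state, in some environment. To see this, lay the sequence along a cycle, add states whose features span $\mathbb R^d$, and put a self-loop on one of the added states. All our lower bounds use $k=1$. They therefore bound the worst case of $\sup_n(\mathbb E\|w_n-w_\star\|^2)^{1/2}/\|w_1-w_\star\|$ over zero-reward environments and initial states.

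## 3 Theoretical analysis

### 3.1 Worst-case amplification

**Theorem 3.1 (Amplification of standard and implicit TD($\lambda$)).** *Let $\gamma\ge1/2$, $\lambda\in[0,1]$ and $\alpha_1\ge12$. Up to positive factors depending only on $s$,*
$$1+\log\mathcal A^{\rm st}\asymp(\alpha_1H)^{1/s},\qquad
1+\log\mathcal A^{\rm im}\asymp\begin{cases}\alpha_1^{1/s}H^{2/s-2},&1/2<s<1,\\ \alpha_1(1+\log H),&s=1.\end{cases}$$

For $s=1$ we also identify the leading constant.

**Theorem 3.2 (Exact exponent).** *Let $s=1$ and $\alpha_1\ge1$. There is an absolute constant $C$ such that, for all $\gamma$ and $\lambda$,*
$$\Big|\log\mathcal A^{\rm im}-\frac{\alpha_1}{4}\log H\Big|\le C\alpha_1 .$$

**Remark 3.3.** For $s<1$ and the same large worst-case amplification, the implicit algorithm tolerates an initial step size that is larger by a factor of order $H^{2s-1}$, and no more. For TD(0) this is a constant factor. For $s=1$, the implicit update turns exponential growth in $H$ into polynomial growth.

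**Remark 3.4.** The upper bounds do not involve the dimension, the mixing time or $\lambda_{\min}$. They cannot be obtained by multiplying one-step norms, since $\|M_n\|-1$ can be of order $\alpha_n$ at every step and $\sum\alpha_n=\infty$. The proof shows that the first-order terms telescope, up to a nonpositive remainder, along every trajectory.

### 3.2 Instability in a fixed environment

The growth in Theorem 3.1 does not require slow mixing or an environment tailored to the step sizes. In this subsection we fix an environment with zero rewards, started from $\pi$, whose feature vectors are nonzero and entrywise nonnegative. Put
$$m=\mathbb E\phi_n,\qquad\Sigma_j=\mathbb E(\phi_{n+j}-m)(\phi_n-m)^\top .$$
We suppose that $\Sigma_0$ is invertible and that
$$\varrho:=\frac{m^\top\Sigma_1\Sigma_0^{-1}m}{\|m\|^2\,m^\top\Sigma_0^{-1}m}>0 .$$
Fix $b\in(0,\varrho)$. The positive constants $c,C,L$ below depend only on the environment and on $b$.

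**Theorem 3.5 (Divergence with a constant step size).** *Suppose $H\ge L$, $\beta\le b$ and $R=\infty$. For every constant step size $\alpha\ge L/H^2$, there is an initial weight from which $\mathbb E\|w_n^{\rm im}-w_\star\|^2$ grows exponentially. If $d=1$, then $\mathbb E|w_n^{\rm st}-w_\star|^2$ decays exponentially for every constant step size $\alpha\le1/H$ and every initial weight.*

**Remark 3.6.** When $d=1$, $\varrho$ is the lag-one autocovariance divided by the squared mean. The two-state environment
$$P=\begin{pmatrix}0.98&0.02\\0.18&0.82\end{pmatrix},\qquad \phi=(0.1,\ 1)\tag{1}$$
has $m=0.19$, $\Sigma_1=0.05832$ and $\varrho>1.6$. We may take $b=1$, so the condition $\beta\le b$ holds for all $\gamma$ and $\lambda$.

In any dimension, $\varrho>0$ once the chain is sufficiently lazy, because $\Sigma_1$ then approaches $\Sigma_0$. Invertibility of $\Sigma_0$ does exclude feature sets that represent constant functions exactly.

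The mechanism is easiest to see with one feature. An upward jump of the feature enlarges $|w|$ and tends to occur when the trace is small. A downward jump shrinks $|w|$ and tends to occur when the trace is large. The standard gain $\alpha e$ favors the downward jumps. The implicit gain $\alpha e/(1+\alpha e^2)$ favors the upward ones as soon as $\alpha e^2>1$, which happens already for $\alpha$ of order $H^{-2}$.

The same effect appears with decreasing step sizes and projection.

**Theorem 3.7 (Separation with projection).** *Suppose $d=1$, $H\ge L$ and $\beta\le b$. Let $\alpha_1>0$ and $R\in(0,\infty]$ be arbitrary.*

*(i) For each $n\le n_*:=\lfloor(\alpha_1H^2/L)^{1/s}\rfloor$, with probability at least $0.9$,*
$$|w^{\rm im}_n-w_\star|\ge c\min\{R,\ |w_1|e^{cn/H^2}\}.$$

*(ii) For each $n\ge n_1:=\lceil(\alpha_1H)^{1/s}\rceil$,*
$$\mathbb E|w^{\rm st}_n-w_\star|^2\le CR^2\exp\{-c(n-n_1)\alpha_n\}.$$

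**Remark 3.8.** Let $\mathcal E=\alpha_1^{1/s}H^{2/s-2}$, with $\alpha_1\ge1$ and $H\ge5L$. At time $n_*$, the implicit MSE is at least $c\min\{R^2,w_1^2e^{c\mathcal E}\}$, while the standard MSE is at most $CR^2e^{-c\mathcal E}$. This is consistent with the theorems of Kim et al. (2025). It shows that their constants must grow like $R^2$ until $R/|w_1|$ is exponential in $\mathcal E$.

### 3.3 Finite-time analysis with or without projection

For larger radii the dependence on $R$ stops. Take any environment and initial distribution, and define
$$\mu=\beta\lambda_{\min},\qquad\sigma=r_{\max}+2\|w_\star\|,\qquad \tau=\sum_{k\ge0}\max_xd_{\rm TV}\{P^k(x,\cdot),\pi\},\qquad T=H(H+\tau).$$
Let $n_0$ be the first index with $\alpha_n\le c_0\mu/(HT)$ and $\mu n\alpha_n\ge2$, where $c_0$ is a small absolute constant.

**Theorem 3.9 (Finite-time bound for any radius).** *Suppose that $s<1$, or that $s=1$ and $\mu\alpha_1\ge2$. Put*
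$$R_0=\|w_\star\|+\mathcal A^{\rm im}\Big(\|w_1\|+r_{\max}H\sum_{k<n_0}\alpha_k\Big).$$
*For every $R\in[\|w_\star\|,\infty]$ and every $n\ge1$,*
$$\mathbb E\|w^{\rm im}_n-w_\star\|^2\le7\min\{R,R_0\}^2\exp\Big(-\mu\sum_{n_0\le k<n}\alpha_k\Big)+\frac{CHT\sigma^2}{\mu}\,\alpha_n,$$
*where $C$ is an absolute constant.*

**Remark 3.10.** After time $n_0$, the proof is the usual Poisson equation argument (Benveniste et al., 1990). The new part is the prefactor. For fixed $s$ and $\alpha_1\ge1$, everything in $R_0$ other than $\mathcal A^{\rm im}$ is polynomially bounded in the parameters. With zero rewards, $R_0=\mathcal A^{\rm im}\|w_1\|$. For $s<1$ and large $H$, Theorem 3.7 then matches the prefactor for every $R$, up to constant factors and the constant in the exponent.

## 4 Conclusion

Implicit updates substantially reduce the worst-case amplification caused by long eligibility traces. They do not remove the exponential dependence on $\alpha_1^{1/s}$, and on simple environments they are unstable at step sizes where the standard update is stable. We have not determined the leading constant of $\log\mathcal A^{\rm im}$ for $s<1$, and we have not optimized $L$. Our results do not address the off-policy implicit TDC algorithm.

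## Appendix A. Proofs of preliminary results

In Appendices A–D, rewards are zero and $w_{n+1}=M_nw_n$ unless a projection is mentioned. We write $\delta_n=(\gamma\phi_{n+1}-\phi_n)^\top w_n$ and repeatedly use
$$\|e_n\|\le H,\quad e_{n+1}-e_n=\phi_{n+1}-\frac{e_n}H,\quad\|e_{n+1}-e_n\|\le2,\quad1-\gamma\le\frac1H,\quad\frac{\alpha_n}{\alpha_{n+1}}\le1+\frac1n .$$
We also use $\sum_{j<n}\ell^j\ge\frac12\min\{n,H\}$. The implicit gain is $g_n=\Gamma_{\alpha_n}(e_n)$, where $\Gamma_\alpha(e)=e/(\|e\|^2+1/\alpha)$.

**Lemma A.1.** *Let $h_n=2\phi_n-(2-\gamma-\ell)e_n$ and $Q_n(w)=(e_n^\top w)(h_n^\top w)$. Then $\|h_n\|\le4$ and, for every $w$,*
$$2(e_n^\top w)(\gamma\phi_{n+1}-\phi_n)^\top w=Q_{n+1}(w)-Q_n(w)-D_n(w),$$
*where*
$$D_n(w)=(\gamma+\ell)\{(e_{n+1}-e_n)^\top w\}^2+2(1-\gamma)(1-\ell)(e_n^\top w)^2\ge0 .$$

*Proof.* The norm bound follows from $2-\gamma-\ell\le2/H$. Put $z=e_n^\top w$, $z'=e_{n+1}^\top w$ and $v=\phi_n^\top w$, so that $\phi_{n+1}^\top w=z'-\ell z$. Then
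$$Q_{n+1}=(\gamma+\ell)z'^2-2\ell zz',\qquad Q_n=2zv-(2-\gamma-\ell)z^2 .$$
Both sides of the identity equal $2\gamma zz'-2\gamma\ell z^2-2zv$. ∎

**Lemma A.2.** *Let $y_n=(I-g_n\phi_n^\top)w_n$. Then $y_{n+1}=y_n+Z_nw_n$, where*
$$Z_n=-(g_{n+1}-g_n)\phi_{n+1}^\top-(1-\gamma)g_n\phi_{n+1}^\top-(\phi_{n+1}^\top g_n)\,g_{n+1}(\gamma\phi_{n+1}-\phi_n)^\top .$$

*Proof.* Expand $(I-g_{n+1}\phi_{n+1}^\top)M_n$ and subtract $I-g_n\phi_n^\top$. ∎

**Lemma A.3.** *Let $f(u,t)=-\frac54u^2+tu(1+u)+\frac13t^2(1+u)^2$. Then $(1-t)f(u,t)\le\frac14$ on $[0,1]^2$.*

*Proof.* If $t\ge2/3$, the derivative $\partial_uf$ is affine in $u$ and positive at $u=0$ and $u=1$. Hence $f(u,t)\le f(1,t)$, and
$$\tfrac14-(1-t)f(1,t)=\tfrac43(t-\tfrac34)^2(t+2)\ge0 .$$
If $t\le2/3$, then $f$ is concave in $u$, with maximum $8t^2/(15-12t-4t^2)$ over the real line. The denominator is at least $47/9$ and $t^2(1-t)\le4/27$. Thus $(1-t)f\le32/141<1/4$. ∎

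## Appendix B. Upper bounds on the amplification

Let $G_n=H\alpha_n$ for the standard algorithm and $G_n=\min\{\sqrt{\alpha_n},H\alpha_n\}$ for the implicit one. This sequence is nonincreasing and $\|g_n\|\le G_n$. Constants in $O(\cdot)$ are absolute in this appendix.

**Lemma B.1.** *For either algorithm, any $\alpha_1>0$ and any $k\le n$,*
$$\log\|M_n\cdots M_k\|\le C+C\sum_{j=k}^n\log(1+G_j^2).$$

*Proof.* The indices with $G_j>1/8$ form an initial segment. On it, $\log\|M_j\|\le\log(1+2G_j)\le C\log(1+G_j^2)$.

Now suppose $G_j\le1/8$, which implies $\alpha_j\le G_j$. Put $V_j=\|w_j\|^2-\tilde\alpha_jQ_j(w_j)$. Then
$$\big|V_j-\|w_j\|^2\big|\le4G_j\|w_j\|^2\le\tfrac12\|w_j\|^2.\tag{2}$$
Since $w_{j+1}=w_j+\delta_jg_j$, Lemma A.1 gives $V_{j+1}-V_j=I_1+I_2+I_3+I_4$, where
$$I_1=\|g_j\|^2\delta_j^2,\qquad I_2=-\tilde\alpha_jD_j(w_j),$$
$$I_3=\Big(\frac{\tilde\alpha_j}{\tilde\alpha_{j+1}}-1\Big)\tilde\alpha_{j+1}Q_{j+1}(w_j),\qquad I_4=-\tilde\alpha_{j+1}\{Q_{j+1}(w_{j+1})-Q_{j+1}(w_j)\}.$$
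We have $I_2\le0$. The form $\tilde\alpha_{j+1}Q_{j+1}$ has norm at most $4G_j$, and $\|w_{j+1}-w_j\|\le2G_j\|w_j\|$. Hence $I_1$ and $I_4$ are $O(G_j^2)\|w_j\|^2$. For the implicit algorithm,
$$\frac{\tilde\alpha_j}{\tilde\alpha_{j+1}}-1=\tilde\alpha_j\Big(\frac1{\alpha_{j+1}}-\frac1{\alpha_j}+\|e_{j+1}\|^2-\|e_j\|^2\Big).\tag{3}$$
Its absolute value is at most $1/j+4\tilde\alpha_j(\|e_j\|+1)\le1/j+8G_j$. For the standard algorithm the left side lies in $[0,1/j]$. In both cases $I_3=O(G_j^2+j^{-2})\|w_j\|^2$.

Therefore $V_{j+1}\le\{1+C(G_j^2+j^{-2})\}V_j$. Multiply these inequalities and apply (2) at both ends. ∎

**Proof of the upper bounds in Theorem 3.1.** The summands in Lemma B.1 decrease, so we may compare with integrals. For the standard algorithm, the full sum is at most $(\alpha_1H)^{1/s}\int_0^\infty\log(1+x^{-2s})\,dx$. The integral is finite because $s>1/2$. For the implicit algorithm, the sum is at most
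$$\alpha_1^{1/s}\Big\{\int_0^1\log(1+x^{-s})\,dx+\int_1^{H^{2/s}}x^{-s}\,dx+H^2\int_{H^{2/s}}^\infty x^{-2s}\,dx\Big\}.$$
The middle term equals $(H^{2/s-2}-1)/(1-s)$ for $s<1$ and $2\log H$ for $s=1$. The last equals $H^{2/s-2}/(2s-1)$. ∎

**Proof of the upper bound in Theorem 3.2.** By Lemma B.1, the ranges $n<64\alpha_1$ and $n>\alpha_1H^2$ each contribute $O(\alpha_1)$ to the logarithm of any product. Consider the remaining range, where $H^{-2}\le\alpha_n\le1/64$. By homogeneity take $\|w_n\|=1$, and write
$$\alpha=\alpha_n,\quad a=\tilde\alpha_n,\quad e=e_n,\quad t=a\|e\|^2,$$
$$v=\phi_n^\top w_n,\quad v'=\phi_{n+1}^\top w_n,\quad q=a(e^\top w_n)(e^\top\phi_{n+1}).$$
Then $a=\alpha(1-t)$, $a\|e\|\le\sqrt\alpha$ and $t<1$. Put $\omega=(1+\|e\|)/H\le2$ and $\epsilon_n=\alpha^{3/2}+\sqrt\alpha/H$, so that $a\omega=O(\epsilon_n)$. From the definitions,
$$e_{n+1}-e=\phi_{n+1}+O(\omega),\quad h_{n+1}=2\phi_{n+1}+O(\omega),\quad\delta_n=v'-v+O(\omega),\quad\gamma+\ell=2+O(\omega).$$
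Since $1/\alpha_{n+1}-1/\alpha_n=1/\alpha_1\le1$, equation (3) gives
$$\frac a{\tilde\alpha_{n+1}}-1=2a\,e^\top\phi_{n+1}+O(\alpha+a\|e\|\omega),\qquad \frac a{\tilde\alpha_{n+1}}\ge1-4a\|e\|\ge\frac12 .$$
It follows that $\tilde\alpha_{n+1}=a\{1+O(\sqrt\alpha)\}$ and $g_{n+1}=ae+O(\alpha)$. Substitute these expansions into the four terms from Lemma B.1. Up to errors $O(\epsilon_n)$,
$$I_1=at(v'-v)^2,\qquad I_2\le-2av'^2,\qquad I_3=4aqv',\qquad I_4=-2a(v'-v)(tv'+q).$$
Adding, and using $2qv\le\frac34v^2+\frac43q^2$, we obtain
$$V_{n+1}-V_n\le a(t+\tfrac34)(v^2-v'^2)+a\big(-\tfrac54v'^2+2qv'+\tfrac43q^2\big)+O(\epsilon_n).$$
For $e\ne0$ the matrix $2ee^\top/\|e\|^2-I$ is orthogonal. This gives $|q|\le t(1+|v'|)/2$, which also holds for $e=0$. The second term is therefore at most $\alpha(1-t)f(|v'|,t)\le\alpha/4$, by Lemma A.3.

To absorb the first term, put
$$c_n=\|g_n\|^2+\tfrac34\tilde\alpha_n=a(t+\tfrac34),\qquad V_n'=V_n+c_n(\phi_n^\top w_n)^2 .$$
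We have $c_n=O(\alpha)$, $c_{n+1}-c_n=O(\alpha^{3/2})$ and $\phi_{n+1}^\top w_{n+1}=v'+O(\sqrt\alpha)$. Also $V_n'=1+O(\sqrt\alpha)$ and $V'_n\ge1/2$. Hence
$$V'_{n+1}\le\{1+\alpha_n/4+O(\epsilon_n)\}V_n'.$$
Over this range, $\sum\alpha_n\le2\alpha_1\log H$ and $\sum\epsilon_n=O(\alpha_1)$. Since $V_n'$ is comparable to $\|w_n\|^2$, taking square roots proves the bound. ∎

## Appendix C. Analysis in a fixed environment

Constants here may depend on the environment and on $b$. We choose $L$ last, and assume $H\ge L$. For the implicit algorithm, put
$$E_k=\frac{e_k}H,\qquad\chi_k=\Gamma_{\alpha_k}(e_{k+1})-\Gamma_{\alpha_{k+1}}(e_{k+1}),\qquad Z_k^0=Z_k-\chi_k\phi_{k+1}^\top .$$
The vector $\chi_k$ is nonnegative, and it vanishes for a constant step size. Because the features are nonnegative,
$$\det M_k=\frac{1+\alpha_ke_k^\top(\ell e_{k-1}+\gamma\phi_{k+1})}{1+\alpha_k\|e_k\|^2}>0.\tag{4}$$

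**Lemma C.1.** *Let $J=mm^\top/\|m\|^2$ and*
$$B_k=-\frac{(I-2J)(\phi_{k+1}-m)\phi_{k+1}^\top+\beta m\phi_{k+1}^\top+J\phi_{k+1}(\phi_{k+1}-\phi_k)^\top}{\|m\|^2}.$$

*(a) For all $k$, $\|g_k\|\le C/\min\{k,H\}$ and $\|Z_k^0\|\le C/\min\{k,H\}^2$.*

*(b) If $k\ge H$ and $\alpha_{k+1}\ge L/H^2$, then $H^2Z^0_k=B_k+O(\|E_k-m\|+1/L)$.*

*(c) If $\beta<\varrho$, then $\bar B=\mathbb EB_k$ has a positive eigenvalue. For $d=1$, $\bar B=\varrho-\beta$.*

*Proof.* The coordinate sums of the features are bounded below by a positive constant. Hence $\|e\|\ge c\min\{k,H\}$ on the segment from $e_k$ to $e_{k+1}$. For $j=0,1,2$, the $j$th derivative of $\Gamma_\alpha$ is $O(\|e\|^{-j-1})$, uniformly in $\alpha$. This proves (a).

In (b), we have $\alpha_k\|e\|^2\ge\alpha_{k+1}\|e\|^2\ge cL$ on that segment. So the gain map and its derivative agree with $e/\|e\|^2$ and its derivative up to relative error $O(1/L)$. Thus $Hg_k$ and $Hg_{k+1}$ both equal $E_k/\|E_k\|^2+O(1/L)$, and
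$$H^2\{\Gamma_{\alpha_k}(e_{k+1})-\Gamma_{\alpha_k}(e_k)\}=\frac1{\|E_k\|^2}\Big(I-\frac{2E_kE_k^\top}{\|E_k\|^2}\Big)(\phi_{k+1}-E_k)+O(1/L).$$
Insert these expressions in Lemma A.2 and replace $E_k$ by $m$.

For (c), taking expectations gives $-\|m\|^2\bar B=\Sigma_0-J(\Sigma_0+\Sigma_1)+\beta mm^\top$. This is a rank-one perturbation of $\Sigma_0$, with determinant $(\beta-\varrho)(m^\top\Sigma_0^{-1}m)\det\Sigma_0<0$. A real matrix with negative determinant has a negative eigenvalue. The formula for $d=1$ follows by setting $J=1$. ∎

**Lemma C.2.** *Let $d=1$ and $H\ge2$, and run standard TD($\lambda$) with nonincreasing step sizes and any radius. If $\alpha_{n_1}H\le1$, then for $n\ge n_1$,*
$$\mathbb Ew_n^2\le Ce^{-c(n-n_1)\alpha_n}\,\mathbb Ew_{n_1}^2 .$$

*Proof.* For $k\ge n_1$ we have $M_k>0$. Since $\log M_k\le M_k-1$ and $\gamma+\ell\ge1$, Lemma A.1 gives
$$2\log M_k\le\alpha_k\{Q_{k+1}(1)-Q_k(1)\}-\alpha_k(e_{k+1}-e_k)^2 .$$
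As $|Q_k(1)|\le4H$, summation by parts bounds the sum of the first terms by $8$. Moreover $\phi_{k+1}-\phi_k=(e_{k+1}-e_k)-\ell(e_k-e_{k-1})$. Projection only reduces $|w|$, so
$$w_n^2\le e^8w_{n_1}^2\exp\Big\{-\frac{\alpha_n}4\sum_{n_1<k<n}(\phi_{k+1}-\phi_k)^2\Big\}.$$
The feature is nonconstant and the chain is irreducible. In each block whose length is the number of states, the feature therefore changes with conditional probability bounded away from zero. Each block contributes a factor at most $e^{-c\alpha_n}$ in conditional expectation. ∎

**Proof of Theorem 3.5.** The claim for the standard algorithm is Lemma C.2 with $n_1=1$.

For the implicit algorithm, Lemma C.1(c) gives $\bar By_*=\kappa_0y_*$ with $\kappa_0>0$ and $y_*\ne0$. Choose $\kappa\in(0,\kappa_0)$ such that no two eigenvalues of $\bar B-\kappa I$, equal or distinct, sum to zero. The Lyapunov equation
$$\bar B^\top\Lambda+\Lambda\bar B=2\kappa\Lambda+I$$
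then has a symmetric solution. It satisfies $y_*^\top\Lambda y_*=\|y_*\|^2/\{2(\kappa_0-\kappa)\}>0$. The inequality $\bar B^\top\Lambda+\Lambda\bar B\succeq2\kappa\Lambda+I/2$ persists for nearby $\beta$. Finitely many pairs $(\kappa,\Lambda)$ thus cover $\beta\in[0,b]$, and the constants below are uniform.

Let $N=\lceil H^{3/2}\rceil$ and $\mathcal F_k=\sigma(x_1,\dots,x_k)$. We have
$$E_{k+j}-m=\ell^j(E_k-m)+\frac1H\sum_{i<j}\ell^i(\phi_{k+j-i}-m).$$
By geometric mixing, the last term has conditional second moment $O(1/H)$. So the average of $\mathbb E(\|E_{k+j}-m\|\mid\mathcal F_k)$ over $0\le j<N$ is $O(H^{-1/2})$. Likewise, the average of $\mathbb E(B_{k+j}\mid\mathcal F_k)$ is $\bar B+O(1/N)$. For $k\ge N$, Lemmas A.2 and C.1 now give
$$y_{k+N}=\Big(I+\frac N{H^2}\hat B_k\Big)y_k,\qquad\|\hat B_k\|\le C,\qquad\mathbb E(\hat B_k\mid\mathcal F_k)=\bar B+O(L^{-1/2}).$$
For large $L$, it follows that
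$$\mathbb E(y_{k+N}^\top\Lambda y_{k+N}\mid\mathcal F_k)\ge(1+2\kappa N/H^2)\,y_k^\top\Lambda y_k .$$
Fix a path $x_1,\dots,x_N$ of positive probability. By (4) and Lemma C.1(a), we can choose $w_1$ so that $y_N^\top\Lambda y_N>0$ on this path. Conditional on it, $\mathbb E\,y_{jN}^\top\Lambda y_{jN}$ grows exponentially in $j$, and hence so does $\mathbb E\|y_{jN}\|^2$. Finally, $\|w_n\|$ is comparable to $\|y_{jN}\|$ for $jN\le n<(j+1)N$. ∎

**Proof of Theorem 3.7.** Part (ii) is Lemma C.2, since $|w_{n_1}|\le R$.

For (i), put $\kappa=(\varrho-b)/4$. We show that, with probability at least $0.9$,
$$\log(M_{n-1}\cdots M_k)\ge\kappa(n-k)/H^2-C\qquad\text{for all }1\le k\le n.\tag{5}$$
This suffices. Indeed, the projected recursion $|w_{k+1}|=\min\{R,M_k|w_k|\}$ makes $|w_n|$ the minimum of $|w_1|M_{n-1}\cdots M_1$ and the numbers $RM_{n-1}\cdots M_k$ for $2\le k\le n$.

By (4), $M_k\ge\gamma\min_x\phi(x)$ for every $k$, and $\gamma\ge1/2$. Any fixed number of initial steps therefore costs only a constant in (5). For the later steps, apply Lemma A.2 to the unprojected recursion. By Lemma C.1(a), $y_k/w_k\in[1/2,1]$. Since $\chi_k\ge0$,
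$$y_{k+1}/y_k\ge1+Z_k^0/(1-g_k\phi_k).$$
In particular, $\log(y_{k+1}/y_k)\ge-C/\min\{k,H\}^2$. The steps before $N=\lceil H^{3/2}\rceil$ thus cost only a constant in (5), and so does any window shorter than $H$.

Extend the stationary chain to negative times and put $\bar E_k=H^{-1}\sum_{j\ge0}\ell^j\phi_{k-j}$. Then $|E_k-\bar E_k|\le e^{-\sqrt H}$ for $k\ge N$, and $\mathbb E|\bar E_k-m|=O(H^{-1/2})$. Let $F_k\le B_k$ be the value of $B_k$ at $\beta=b$, so that $\mathbb EF_k=4\kappa$. Lemma C.1(b) gives
$$H^2\log(y_{k+1}/y_k)\ge F_k-C|\bar E_k-m|-C/L\qquad(N\le k<n).$$

Consider averages over windows $\{k,\dots,n-1\}$ of length at least $H$. Apply the ergodic theorem to the reversed chain. For large $L$, all these averages of $F_j$ exceed $3\kappa$ with probability at least $0.95$. By the maximal ergodic inequality, the probability that some average of $C|\bar E_j-m|$ exceeds $\kappa$ is at most $C\,\mathbb E|\bar E_j-m|/\kappa$, which is below $0.05$ for large $L$. Both bounds are uniform in $n$ by stationarity. Taking also $C/L\le\kappa$ proves (5). ∎

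## Appendix D. Lower bounds on the amplification

**Proof of the lower bound in Theorem 3.2.** Let $K$ be a large absolute constant. Since $\mathcal A^{\rm im}\ge1$, we may assume $H\ge2K$. We use one feature and keep the trace near $\xi_n=\sqrt{3/\alpha_n}$, where the gain decreases fastest.

Put $n_-=\lceil K\alpha_1\rceil$ and $n_+=\lfloor\alpha_1H^2/K\rfloor$. Set $\phi_n=0$ for $n<n_-$, so that $M_n=I$ there, and set $\phi_{n_-}=1$. For $n_-\le n\le n_+$, let
$$\phi_{n+1}=\begin{cases}1,&e_n\le\xi_n-\sqrt{\xi_n},\\-1,&e_n\ge\xi_n+\sqrt{\xi_n},\\ \phi_n,&\text{otherwise.}\end{cases}$$
The thresholds move by $O(K^{-1/2})$ per step. While $|e_n|\le2\xi_n$, we have $e_{n+1}-e_n=\phi_{n+1}+O(K^{-1/2})$. Relative to either threshold, the trace therefore moves in the direction $\phi_{n+1}$ at a speed between $1/2$ and $3/2$. It enters the band after $O(\sqrt K)$ steps, each of which has $M_n\ge1/2$. From then on $e_n=\xi_n+O(\sqrt{\xi_n})$, and a sign change at time $n$ is separated from the next by at least $\sqrt{\xi_n}$ steps.

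Write $\Gamma_\alpha(e)=\sqrt\alpha\,h(\sqrt\alpha\,e)$ with $h(x)=x/(1+x^2)$. Here $h'(\sqrt3)=-1/8$ and $h''$ is bounded. Changing $\alpha_n$ to $\alpha_{n+1}$ alters the gain by at most $\sqrt{\alpha_n}/n\le\alpha_n^{3/2}$. Hence
$$g_{n+1}-g_n=-\frac{\alpha_n}8\phi_{n+1}+O\Big(\alpha_n^{5/4}+\frac{\sqrt{\alpha_n}}H\Big).$$
Since $|g_n|\le\sqrt{\alpha_n}$ and $\phi_{n+1}^2=1$, Lemma A.2 yields
$$\log\frac{y_{n+1}}{y_n}=\frac{\alpha_n}8+O\Big(\alpha_n^{5/4}+\frac{\sqrt{\alpha_n}}H+\alpha_n\mathbb I\{\phi_{n+1}\ne\phi_n\}\Big).$$
The first two errors sum to $O(\alpha_1)$ over $[n_-,n_+]$. For a sign change at time $n$, we have $\alpha_n\le C\sum_{n\le k<n+\sqrt{\xi_n}}\alpha_k^{5/4}$. These intervals are disjoint, so the third error also sums to $O(\alpha_1)$. The main terms sum to $\frac{\alpha_1}4\log H-O(\alpha_1)$, and $y_n$ is comparable to $w_n$. ∎

**Proof of the lower bounds in Theorem 3.1.**

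*The standard algorithm.* Take one feature, equal to $1$ at odd times and $0$ at even times. At even times $M_n\ge1$. At odd times $M_n=1-\alpha_ne_n$, and
$$e_n\ge\tfrac12\sum_{j<n}\ell^j\ge\tfrac14\min\{n,H\}.$$
Since $\alpha_1\ge12$, we get $|M_n|\ge2$ for every odd $n\le(\alpha_1H/12)^{1/s}$. This is the required bound.

*The implicit algorithm for arbitrary $H$.* Let $u_1,u_2$ be the standard basis of $\mathbb R^2$ and put $\eta=\gamma/6$. Let the trace repeat the six values
$$\tfrac\eta2u_1,\quad\tfrac12u_2,\quad0,\quad\tfrac\eta2u_2,\quad\tfrac12u_1,\quad0.$$
It is generated by the features $\phi_n=e_n-\ell e_{n-1}$, which lie in the unit ball and satisfy
$$\gamma\phi_{n+1}-\phi_n=\gamma e_{n+1}-(1+\gamma\ell)e_n+\ell e_{n-1}.$$
The first three steps of a period send $w=(p,q)$ to $(p',q')$, where
$$p'=\{1-(1+\gamma\ell)t\}p+6tq,\qquad q'=\{1-(1+\gamma\ell)t'\}q+t'\ell\eta p'.$$
Here $t,t'\in[0,1)$ are the values of $\tilde\alpha_n\|e_n\|^2$ at the first two steps. We have $t\ge1/2$ as long as $\alpha_n\ge144/\gamma^2$.

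If $|p|\le|q|$, then $|p'|\ge2|q|$ and $|q'|\le|q|+|p'|/6\le|p'|$. The next three steps do the same with the coordinates exchanged. Starting from $u_2$, the largest coordinate in absolute value therefore at least doubles every three steps until time $(\gamma^2\alpha_1/144)^{1/s}$. For $\gamma\ge1/2$, this proves
$$1+\log\mathcal A^{\rm im}\ge c\,\alpha_1^{1/s}.\tag{6}$$

*The dependence on $H$.* For $s=1$, combine (6) with Theorem 3.2. For $s<1$, let $L$ be the absolute constant that Theorem 3.7 assigns to environment (1) with $b=1$. If $H<L$, then (6) suffices. If $H\ge L$, apply Theorem 3.7(i) with $R=\infty$ and $n=n_*$. It gives $\log\mathcal A^{\rm im}\ge c\,\alpha_1^{1/s}H^{2/s-2}-C$. Since $\log\mathcal A^{\rm im}\ge0$, the claim follows. ∎

## Appendix E. Finite-time analysis of implicit TD($\lambda$)

Let $z_n=(x_n,x_{n+1},e_n)$ and $S(z_n,w)=(r_n+\gamma\phi_{n+1}^\top w-\phi_n^\top w)e_n$. Denote the steady-state mean of $S$ by $\bar S(w)$. We use Lemma 16 of Bhandari et al. (2018), which gives
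$$(w-w_\star)^\top\bar S(w)\le-\beta\,\mathbb E_\pi\{\phi^\top(w-w_\star)\}^2\le-\mu\|w-w_\star\|^2.\tag{7}$$

**Proof of Theorem 3.9.** Put $\theta_n=w_n-w_\star$ and $\zeta_n=\|\theta_n\|^2+\sigma^2$. Projection multiplies $M_nw_n+r_ng_n$ by a scalar in $(0,1]$. Unrolling the recursion gives
$$\|w_n\|\le\mathcal A^{\rm im}\Big(\|w_1\|+r_{\max}H\sum_{k<n}\alpha_k\Big).$$
Thus $\|\theta_n\|\le2\min\{R,R_0\}$ for $n\le n_0$, which proves the theorem in that range.

For later times, define
$$\nu(z,w)=\sum_{k\ge0}\big[\mathbb E\{S(z_{n+k},w)\mid z_n=z\}-\bar S(w)\big].$$
Let $\tau_k$ be the $k$th summand in the definition of $\tau$. Expanding $e_{n+k}=\ell^ke_n+\sum_{j<k}\ell^j\phi_{n+k-j}$ bounds the norm of the $k$th term of $\nu$ by
$$C(\|w-w_\star\|+\sigma)\Big(H\ell^k+\sum_{j<k}\ell^j\tau_{k-j-1}\Big).$$
Hence $\|\nu(z,w)\|\le CT(\|w-w_\star\|+\sigma)$. The same estimate for the linear part shows that $\nu$ is $CT$-Lipschitz in $w$. In particular, $U_n=2\theta_n^\top\nu(z_n,w_n)$ satisfies $|U_n|\le C_1T\zeta_n$ for an absolute constant $C_1$.

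Let $n\ge n_0$. Nonexpansiveness of the projection and $|\tilde\alpha_n-\alpha_n|\le\alpha_n^2H^2$ give
$$\|\theta_{n+1}\|^2\le\|\theta_n\|^2+2\alpha_n\theta_n^\top S(z_n,w_n)+C\alpha_n^2H^3\zeta_n,\qquad\|w_{n+1}-w_n\|\le C\alpha_nH\sqrt{\zeta_n}.$$
The Poisson equation reads $S(z_n,w)-\bar S(w)=\nu(z_n,w)-\mathbb E\{\nu(z_{n+1},w)\mid z_n\}$. Together with (7), it yields
$$2\,\mathbb E\,\theta_n^\top S(z_n,w_n)\le-2\mu\,\mathbb E\|\theta_n\|^2+\mathbb EU_n-\mathbb EU_{n+1}+C\alpha_nHT\,\mathbb E\zeta_n .$$
The definition of $n_0$ also gives $0\le\alpha_n-\alpha_{n+1}\le\alpha_n/n\le\mu\alpha_n^2/2$.

Put $Y_n=\mathbb E(\|\theta_n\|^2+\alpha_nU_n)+C_1T\alpha_n\sigma^2$. Since $\mu\le1$, a small enough $c_0$ ensures that
$$\tfrac34\mathbb E\|\theta_n\|^2\le Y_n\le\tfrac54\mathbb E\|\theta_n\|^2+2C_1T\alpha_n\sigma^2$$
and
$$Y_{n+1}\le Y_n-\tfrac54\mu\alpha_n\mathbb E\|\theta_n\|^2+CHT\sigma^2\alpha_n^2\le(1-\mu\alpha_n)Y_n+C_2HT\sigma^2\alpha_n^2 .$$
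Take $K=2(C_1+C_2)HT\sigma^2/\mu$. Then
$$Y_{n+1}-K\alpha_{n+1}\le(1-\mu\alpha_n)(Y_n-K\alpha_n),\qquad Y_{n_0}-K\alpha_{n_0}\le5\min\{R,R_0\}^2 .$$
Iterating this inequality and using $\mathbb E\|\theta_n\|^2\le\frac43Y_n$ completes the proof. ∎
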